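\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\def\x{{\bf x}}
\def\z{{\bf z}}
\def\e{{\bf e}}
\def\w{{\bf w}}
\def\0{{\bf 0}}
\def\PB{{\mathbb P}}
\def\QB{{\mathbb Q}}
\def\RB{{\mathbb R}}
\def\IM{{\mathcal I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Random Step Sizes Do Not Keep the Heavy-Ball Method Away from Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent with a random starting point and a random step size avoids the strict saddle points of every twice continuously differentiable objective. For the heavy-ball method, the known guarantee of this kind needs a random initial velocity. However, the method is normally started with zero velocity. In this paper, we show that randomizing the step size cannot replace the random velocity. Let $\beta\in(0,1)$ be the momentum and $\eta$ the step size. For every distribution of the step size and the starting point in dimension at least three, we construct an infinitely differentiable $L$-smooth objective on which the method converges to a strict saddle point with probability arbitrarily close to $\PB(\eta L>(1-\sqrt\beta)^2)$ or larger. The objective has only three critical points, all nondegenerate. This probability is the exact worst case when the starting point has a density given the step size.
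\end{abstract}

\section{Introduction}
Suppose that a model is trained by solving
\begin{align*}
\min_{\x\in\RB^d} f(\x),
\end{align*}
where $f$ is smooth and nonconvex. A standard solver is the heavy-ball method~\cite{polyak}, also known as gradient descent with momentum:
\begin{align}\label{hb}
\x_{t+1}=\x_t-\eta\nabla f(\x_t)+\beta(\x_t-\x_{t-1}),\qquad \x_{-1}=\x_0 .
\end{align}
The condition $\x_{-1}=\x_0$ says that the method starts from rest. If $f$ is $L$-smooth and bounded below, the gradients tend to zero for $0<\eta<2(1-\beta)/L$~\cite{zavriev}. One would also like to know that the iterates do not converge to a saddle point.

For gradient descent, this is well understood. With $\eta<1/L$, almost no starting point leads to a strict saddle point~\cite{lee16,lee19}. A larger step size can fail, because one step can collapse an open set. However, for a fixed $f$ such step sizes are exceptional, since $I-\eta\nabla^2f(\x)$ is singular for at most $d$ values of $\eta$ at each $\x$. Hence, if $(\eta,\x_0)$ has a density, gradient descent avoids the strict saddle points of every $C^2$ function with probability one~\cite{musat25}. Varying step sizes are treated in~\cite{musat26}.

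The results for momentum use more randomness. O'Neill and Wright~\cite{oneill} prove avoidance for the heavy-ball method when the pair $(\x_0,\x_{-1})$ has a density in $\RB^{2d}$. Dixit, G\"urb\"uzbalaban and Bajwa~\cite{dixit} treat Nesterov-type methods for almost every step size and almost every initial pair. Other works rely on gradient noise or injected perturbations~\cite{jin,liuyuan}. However, the states at rest form a null subset of $\RB^{2d}$, so these results do not cover~(\ref{hb}). O'Neill and Wright ask whether a random $\x_0$ is enough, and give a partial result near the saddle point~\cite[Section~2]{oneill}. The same obstacle recently led Chae and Kim~\cite{chae} to add a perturbation to schedule-free gradient descent. A counterexample tuned to one step size would leave the main issue open, because gradient descent has such counterexamples too. The issue is whether~(\ref{hb}) avoids strict saddle points for almost every step size.

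In this paper, we show that it does not. Our contributions are the following:
\begin{itemize}
\item For $d\ge3$, any law of $(\eta,\x_0)$ and any $\delta>0$, we construct a single $L$-smooth objective on which~(\ref{hb}) converges to a strict saddle point with probability at least $\PB(\eta L>(1-\sqrt\beta)^2)-\delta$. For $\beta=0.9$ and $\eta$ uniform on $(0,2(1-\beta)/L)$, the probability can exceed $0.98$. For gradient descent with this law of $\eta$ and an independent Gaussian start, it is zero.
\item The objective is $C^\infty$ and coercive. Its only critical points are the saddle point and two global minimizers, and all three are nondegenerate.
\item A short complementary argument shows that the probability above cannot be improved.
\end{itemize}

The construction adapts several classical ideas. It is a Newton iteration on shrinking complex domains with exclusion of parameters, as in KAM theory~\cite{poschel}. It solves an overdetermined equation outside a set of small measure, as in Lusin-type theorems~\cite{alberti}. Its linear step writes a polynomial as a sum of ridge polynomials~\cite{logan}. Using nonlinear forces to remove the dependence of a focus on a parameter is also familiar from chromatic correction in particle accelerators~\cite{wiedemann}.

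\section{Preliminary}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|V\|_{C^i}$ for the largest supremum norm of the derivatives of $V$ of orders $0,\ldots,i$. The open polydisc in $\mathbb C^2$ with center $w$ and radius $h$ is $D(w,h)$. A function is \emph{real-holomorphic} if it is holomorphic and takes real values at real points.

A \emph{strict saddle point} is a critical point at which the Hessian has a negative eigenvalue. We call $f$ a \emph{double well} if it is $C^\infty$ and coercive, and its critical points are exactly two global minimizers and one strict saddle point, all with nonsingular Hessians. The numbers $\beta\in(0,1)$ and $L>0$ are fixed throughout, and
\begin{align*}
\eta_c=(1-\sqrt\beta)^2/L .
\end{align*}

\begin{assumption}\label{smooth}
The function $f$ is $C^2$ and $L$-smooth, that is, $\|\nabla^2f(\x)\|\le L$ for all $\x$.
\end{assumption}

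\begin{assumption}\label{density}
Given $\eta$, the starting point $\x_0$ has a density on $\RB^d$.
\end{assumption}

Assumption~\ref{density} is used only in Theorem~\ref{upper}. We also need the polynomials
\begin{align}\label{poly}
p_{-1}(c)=p_0(c)=1,\qquad p_{t+1}(c)=(1+\beta-c)p_t(c)-\beta p_{t-1}(c).
\end{align}
On the parabola $\kappa u^2/2$, the iterates of~(\ref{hb}) are $u_t=p_t(\eta\kappa)u_0$.

\section{Algorithm}
The method under study is given in Algorithm~\ref{alg}. The objective may depend on $\beta$ and on the law $\PB$, but it is fixed before $(\eta,\x_0)$ is drawn.

\begin{algorithm}[!htb]
\caption{Heavy-ball method from rest with a random step size}
\label{alg}
\begin{algorithmic}
\STATE Draw $(\eta,\x_0)$ from a Borel law $\PB$ on $(0,\infty)\times\RB^d$, and set $\x_{-1}=\x_0$;
\FOR{$t=0,1,2,\ldots$}
\STATE $\x_{t+1}=\x_t-\eta\nabla f(\x_t)+\beta(\x_t-\x_{t-1})$;
\ENDFOR
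\end{algorithmic}
\end{algorithm}

Our objective uses three coordinates $(\z,u)\in\RB^2\times\RB$, and $u$ is the unstable direction at the saddle point. A run on this objective has the following parts:
\begin{itemize}
\item The coordinate $\z$ acts as a clock. It tends to zero, and its current position determines the time $t$ exactly and the step size up to an exponentially small error. Hence, the force on $u$ can depend on $t$ and on a short interval that contains $\eta$.
\item A fixed number of steps brings $u$ close to the stable direction. The error is quadratic in the length of that interval and the spread of the starting point.
\item Infinitely many stages of small forces remove the remaining error. Within a stage, $\log u$ is close to $y+k\xi$ after $k$ steps, where $y$ is its initial value and $\xi$ is a function of $\eta$. Sums of functions of $y+k\xi$ can represent any polynomial in $(\xi,y)$. Hence, one stage can correct a continuum of step sizes and starting points together.
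\end{itemize}

\section{Convergence Analysis}
We treat $\eta>\eta_c$ and $\eta\le\eta_c$ separately. The first case contains the main result.

\subsection{Step Sizes above $\eta_c$}
Fix $\eta_c<\eta_1<\eta_2$, and fix $\lambda>0$ such that
\begin{align*}
c_*:=\eta_1(L-3\lambda)>(1-\sqrt\beta)^2 .
\end{align*}
In the lemmas of this subsection, all step sizes lie in $[\eta_1,\eta_2]$. We begin with the clock.

\begin{lemma}\label{clock}
There are constants $0<\mu<\nu\le\lambda$ with $\eta_2\nu<(1-\sqrt\beta)^2$, constants $\sigma,\theta\in(0,1)$ and $A,K,T_1>1$, and a $C^\infty$ function $g$ on $\RB^2$ with $\nabla g(\0)=\0$ and $\frac\mu2I\preceq\nabla^2g\preceq2\nu I$, such that the following holds. Call a run of~(\ref{hb}) on $g$ admissible if $\eta\in[\eta_1,\eta_2]$ and $\|\z_0-(1,0)\|\le\sigma$. Every admissible run tends to $\0$. If two admissible runs with step sizes $\eta,\eta'$ satisfy
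\begin{align}\label{close}
\|\z_t-\z'_{t'}\|\le A^{-t-1},\qquad 0\le t\le t',\quad t'\ge T_1,
\end{align}
then $t=t'$ and $|\eta-\eta'|\le K\theta^t$.
\end{lemma}
\begin{proof}
Fix $\nu$ as in the statement. For $0<c\le\nu$, the polynomial $X^2-(1+\beta-\eta c)X+\beta$ has two distinct roots in $(0,1)$, one on each side of $\sqrt\beta$. Let $\rho_b<1$ be the largest root that occurs for $c=\nu$ and $\eta\in[\eta_1,\eta_2]$. Let $\rho>\tilde\rho$ be the roots for $c=\mu$. Then
\begin{align*}
\eta\mu=(1-\rho)(\rho-\beta)/\rho,\qquad d\rho/d\eta<0,
\end{align*}
and $\rho\to1$ uniformly as $\mu\to0$. The function
\begin{align*}
H(\rho)=\frac{(1+\rho)(\rho^2-\beta)}{\rho(\rho-\beta)}
\end{align*}
has $(\log H)'(1)=\frac1{1-\beta}-\frac12>0$. Hence, we can fix $\mu$ so that $\rho^4>\rho_b$ and $H'(\rho)>0$ on $[\eta_1,\eta_2]$. Let $\theta=\max_\eta\rho^2$. The implied constants below are uniform over the runs and do not depend on $\sigma$.

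Write $\z=(a,b)$, fix a smooth bump function $\chi$ equal to one near $[-2,2]^2$, and let
\begin{align*}
g(a,b)=\tfrac\mu2a^2+\tfrac\nu2b^2-\sigma a^2b\,\chi(a,b).
\end{align*}
The Hessian bounds hold for small $\sigma$. Inside $[-2,2]^2$, the iteration is
\begin{align*}
a_{t+1}&=(1+\beta-\eta\mu)a_t-\beta a_{t-1}+2\eta\sigma a_tb_t,\\
b_{t+1}&=(1+\beta-\eta\nu)b_t-\beta b_{t-1}+\eta\sigma a_t^2 .
\end{align*}
Let $p_t=p_t(\eta\mu)$. The identity $p_{t+1}=\rho p_t+(1-\rho)\tilde\rho^{\,t+1}$ gives
\begin{align}\label{pbounds}
p_t\ge\rho^t,\qquad p_{t+1}\le(1-\eta\mu)p_t,\qquad p_t=\frac{(1-\tilde\rho)\rho}{\rho-\tilde\rho}\,\rho^t+O(\tilde\rho^{\,t}).
\end{align}
By variation of constants,
\begin{align}\label{voc}
a_t=p_ta_0+2\eta\sigma\sum_{k<t}\frac{\rho^{t-k}-\tilde\rho^{\,t-k}}{\rho-\tilde\rho}\,a_kb_k .
\end{align}
Suppose that $|a_k|\le2p_k$ and $|b_k|\le2$ for $k<t$. Since $\rho_b<\rho^2$, the recursion for $b$ gives $b_k=O(\sigma\rho^{2k})$ for $k\le t$. Then~(\ref{voc}) gives
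\begin{align}\label{aest}
a_t=p_t\,(1+O(\sigma)).
\end{align}
For small $\sigma$ this closes the induction. Hence, $\z_t\to\0$ and $a_t\ge\rho^t/2$.

Now $a_kb_k=O(\rho^{3k})$ and $\tilde\rho<\rho^4$. So~(\ref{voc}) gives $a_t=\alpha\rho^t+O(\rho^{3t})$, where $\alpha=O(1)$ depends on the run. Let
\begin{align*}
\gamma(\eta)=\frac{\eta}{\rho^2-(1+\beta-\eta\nu)+\beta\rho^{-2}}=\frac1{\nu-\mu H(\rho)} .
\end{align*}
The denominator is nonzero because $\rho^2>\rho_b$, and $\gamma'$ does not vanish on $[\eta_1,\eta_2]$. The sequence $b_t-\sigma\gamma(\eta)\alpha^2\rho^{2t}$ satisfies the linear recursion for $b$ with bounded initial values and forcing $O(\rho^{4t})$. It is therefore $O(\rho^{4t})$, and
\begin{align}\label{meter}
b_t/a_t^2=\sigma\gamma(\eta)+O(\theta^t).
\end{align}

Since $a_t\ge\rho^t/2$, we can take $A$ so large that~(\ref{close}) implies
\begin{align*}
|\log a_t-\log a'_{t'}|\le\sigma,\qquad |b_t/a_t^2-b'_{t'}/(a'_{t'})^2|\le\theta^t .
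\end{align*}
Then~(\ref{meter}) gives $|\eta-\eta'|\le K\theta^t$, with $K>1$ depending on $\sigma$. If $t<t'$, then~(\ref{pbounds}) and~(\ref{aest}) give
\begin{align*}
\eta_1\mu&\le\log p_t(\eta'\mu)-\log p_{t'}(\eta'\mu)\\
&\le|\log p_t(\eta'\mu)-\log p_t(\eta\mu)|+O(\sigma)
=O(K(t+1)\theta^t)+O(\sigma).
\end{align*}
We fix $\sigma$ so that the last term is at most $\eta_1\mu/2$. Then $t$ is bounded by a constant. So $a'_{t'}\ge e^{-\sigma}a_t$ is bounded below, and $t'$ is bounded as well. Taking $T_1$ above this bound excludes $t<t'$.
\end{proof}

The next lemma is a quantitative form of the ridge expansion of polynomials.

\begin{lemma}\label{ridge}
Let $\Psi$ be real-holomorphic on $D(0,h)$ with $|\Psi|\le B$, and let $N\ge1$. There are real polynomials $G_0,\ldots,G_{N-1}$ such that $|G_k(Z)|\le4B$ for $|Z|\le h/4$, and
\begin{align*}
\Big|\Psi(X,Y)-\sum_{k=0}^{N-1}G_k(Y+kX)\Big|\le2B(2\tau)^N
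\end{align*}
whenever $|X|,|Y|\le\tau h$ and $\tau\le1/4$.
\end{lemma}
\begin{proof}
Let $\sum_{i=0}^lc_{l,i}X^iY^{l-i}$ be the part of degree $l$ of the Taylor series. Cauchy's estimate gives $|c_{l,i}|\le Bh^{-l}$. Let $\sum_i\ell_{k,i}Z^i=\prod_{k'\ne k}\frac{Z-k'}{k-k'}$ be the Lagrange polynomials for the nodes $0,\ldots,l$. Then $\sum_kk^{i'}\ell_{k,i}$ equals one if $i=i'$ and zero otherwise, for $0\le i,i'\le l$. Also $\sum_i|\ell_{k,i}|=\binom{l+1}{k+1}$. With $d_{l,k}=\sum_i\ell_{k,i}c_{l,i}/\binom li$, we obtain
\begin{align*}
\sum_{k=0}^ld_{l,k}(Y+kX)^l=\sum_{i=0}^lc_{l,i}X^iY^{l-i},\qquad |d_{l,k}|\le2^{l+1}Bh^{-l}.
\end{align*}
Take $G_k(Z)=\sum_{l=k}^{N-1}d_{l,k}Z^l$. The two bounds follow from $\sum_l2^{l+1}4^{-l}=4$ and $\sum_{l\ge N}(l+1)\tau^l\le2(2\tau)^N$.
\end{proof}

We now turn to the coordinate $u$. A \emph{schedule} gives, for each $t\ge0$, a finite family $\IM_t$ of disjoint compact subintervals of $[\eta_1,\eta_2]$, called \emph{cells}, and a $C^\infty$ function $V_{t,I}$ on $\RB$ for each $I\in\IM_t$. For a pair $\pi=(\eta,v)$, we set $u_{-1}=u_0=v$ and
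\begin{align}\label{scalar}
u_{t+1}=(1+\beta+\eta\lambda)u_t-\beta u_{t-1}-\eta V_{t,I}'(u_t),\qquad \eta\in I\in\IM_t,
\end{align}
for as long as such a cell exists. This is the heavy-ball method on the time-dependent potential $-\lambda u^2/2+V_{t,I}(u)$.

The polynomial $X^2-(1+\beta+\eta\lambda)X+\beta$ has roots $s\in(0,\beta)$ and $m=\beta/s>1$. With $\xi=\log s$, both
\begin{align*}
m=\beta e^{-\xi}\qquad\text{and}\qquad\eta=(e^\xi+\beta e^{-\xi}-1-\beta)/\lambda
\end{align*}
are entire functions of $\xi$. Since $d\eta/d\xi=(s-m)/\lambda\ne0$, the variable $\xi$ is a bi-Lipschitz coordinate on $[\eta_1,\eta_2]$, and we use it to describe cells. In terms of the \emph{residual} $r_t=u_t-su_{t-1}$, the recursion~(\ref{scalar}) becomes
\begin{align}\label{tri}
r_{t+1}=mr_t-\eta V_{t,I}'(u_t),\qquad u_{t+1}=su_t+r_{t+1}.
\end{align}

Let $n$ be the first index with $p_n(c_*)\le0$. It exists. Otherwise the positive ratios $x_t=p_t(c_*)/p_{t-1}(c_*)$ would satisfy
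\begin{align*}
x_{t+1}=1+\beta-c_*-\beta/x_t\le x_t-\big(c_*-(1-\sqrt\beta)^2\big)
\end{align*}
for all $t$, which is impossible. For a small number $q_0>0$ and $j\ge0$, we define
\begin{gather*}
q_j=q_0^{(6/5)^j},\qquad \omega_j=q_0^{(3/2)^j},\qquad h_j=q_j^{20},\qquad \epsilon_j=\omega_j^{10}h_j,\\
N_j=\lceil20(5/4)^j\rceil,\qquad t_0=n+3,\qquad t_{j+1}=t_j+N_j .
\end{gather*}
For $q_0\le1/16$, these numbers satisfy
\begin{align}\label{scales}
\omega_j\le q_j,\qquad h_{j+1}=q_j^4h_j,\qquad \epsilon_{j+1}\ge\omega_j^{19}h_j,\qquad (4q_j)^{N_j}\le\omega_j^{10}.
\end{align}
Let $\QB$ be any Borel law of $(\eta,v)$ on $[\eta_1,\eta_2]\times[-q_0^{19},q_0^{19}]$. From here on, the constants $C$, $C_i$ and those in $O(\cdot)$ do not depend on $q_0$, $j$ or $\QB$. In stage $j$, the symbol $\Lambda$ stands for a bound of the form $\exp(C(5/4)^j)$, where $C$ may differ between the finitely many displayed estimates. Note that $t_{j+1}\le C(5/4)^j$, and that
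\begin{align}\label{small}
\sup_j\Lambda\omega_j\to0,\qquad \sup_jN_jq_j\to0,\qquad \sum_jq_j\to0\qquad\text{as }q_0\to0 .
\end{align}

To \emph{trim} a real random variable with length $\ell$ and margin $\ell'$ means to choose a grid $o+\ell\mathbb Z$ and discard the outcomes at distance less than $\ell'$ from it. By averaging over $o$, we can choose the grid so that the discarded probability is at most $2\ell'/\ell$. When the variable is $\xi$, the cells are the intervals that remain of its full range.

We say that a Borel set $\Omega_j$ of pairs has property $(P_j)$ if $u_t$ is defined on $\Omega_j$ for $t\le t_j$ and the following two conditions hold, where $w_j(\pi)=(\xi,\log u_{t_j})$:
\begin{itemize}
\item[(a)] For $t_0\le t\le t_j$, we have $u_t>0$ and $|\log u_t-(t-t_0)\xi|\le1-2^{-j-1}$.
\item[(b)] For each $\pi\in\Omega_j$, there is a real-holomorphic function $R_\pi$ on $D(w_j(\pi),h_j)$ with $|R_\pi|\le\epsilon_j$, such that $r_{t_j}(\pi')=R_\pi(w_j(\pi'))$ for every $\pi'\in\Omega_j$ with $w_j(\pi')$ in this polydisc.
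\end{itemize}

\begin{lemma}\label{start}
For small $q_0$, there are a schedule for $t<t_0$ and a set $\Omega_0$ with property $(P_0)$ and $\QB(\Omega_0)\ge1-2q_0$. Distinct cells are at least $2h_0$ apart in $\xi$. Moreover, $|V''_{t,I}|\le L-2\lambda$, $\|V_{t,I}\|_{C^i}\le C_i$, and $|u_t|\le C$ on $\Omega_0$ for $t\le t_0$.
\end{lemma}
\begin{proof}
Trim $\xi$ with length $q_0^{19}$ and margin $h_0$. This defines $\Omega_0$ and the cells for all $t<t_0$. In each cell $I$ fix a point $\xi_I$, with corresponding values $\eta_I,s_I,m_I$.

The polynomial $p_n-s_Ip_{n-1}$ is positive at $0$ and negative at $c_*$. Let $c_I\in(0,c_*)$ be a root, and let $\kappa=c_I/\eta_I\le L-3\lambda$. By~(\ref{poly}) and $\beta\ne0$, the polynomials $p_n$ and $p_{n-1}$ have no common root. Hence, $|p_n(c_I)|\ge1/C$.

Fix a bounded $C^\infty$ function $\psi$ with compactly supported derivative, such that $|\psi''|\le1$ and $\psi(u)=u^2/2$ on $[-1,1]$. For $t<n$, let $V_{t,I}=(\kappa+\lambda)\psi$. Since $v$ is small, $u_t=p_t(\eta\kappa)v$ for $t\le n$. In particular, $r_n=0$ at $\xi=\xi_I$.

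At the times $n,n+1,n+2$, let $-V'_{t,I}$ take the constant values
\begin{align*}
\varphi,\qquad-2m_I\varphi,\qquad m_I^2\varphi,\qquad\text{where }\varphi=\frac1{\eta_Is_I(s_I-m_I)} .
\end{align*}
The resulting iterates are bounded by a constant. We multiply these three linear potentials by a fixed cutoff, which equals one near that range and is wide enough to give $|V''_{t,I}|\le\lambda$. By~(\ref{tri}),
\begin{align*}
u_{t_0}=U_0(\xi)+U_1(\xi)v,\qquad r_{t_0}=\eta\varphi(m-m_I)^2+U_2(\xi)v .
\end{align*}
Here $U_0,U_1,U_2$ are entire, real on the real line, and bounded on compact sets uniformly in $I$. They satisfy
\begin{align*}
U_0(\xi_I)=1,\qquad U_1(\xi_I)=s_I^3p_n(c_I),\qquad U_2(\xi_I)=0 .
\end{align*}
Hence, $y=\log u_{t_0}=O(q_0^{19})$, which gives~(a). Eliminating $v$, we get $r_{t_0}=R(\xi,y)$ for every pair in this cell, where
\begin{align*}
R(\xi,y)=\eta\varphi(m-m_I)^2+U_2(\xi)\,\frac{e^y-U_0(\xi)}{U_1(\xi)} .
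\end{align*}
On a complex neighborhood of $(\xi_I,0)$ of fixed size, $R=O(|\xi-\xi_I|^2+|y|^2)$. So $|R|\le Cq_0^{38}\le q_0^{30}=\epsilon_0$ on $D(w_0(\pi),h_0)$. Two pairs of $\Omega_0$ whose values of $\xi$ differ by less than $h_0$ lie in the same cell. This gives~(b).
\end{proof}

The main step nearly squares the relative error $\epsilon_j/h_j$.

\begin{lemma}\label{stage}
Let $q_0$ be small enough, independently of $j$ and $\QB$. If $\Omega_j$ has property $(P_j)$, the schedule can be extended to $t_j\le t<t_{j+1}$ so that some $\Omega_{j+1}\subseteq\Omega_j$ has property $(P_{j+1})$ and $\QB(\Omega_j\setminus\Omega_{j+1})\le4q_j$. At these times, distinct cells are at least $2h_{j+1}$ apart in $\xi$, and for all $i\ge0$,
\begin{align}\label{Vbound}
\|V_{t,I}\|_{C^i}\le C_i\Lambda^{i+1}\epsilon_jh_j\,(q_j^2h_j)^{-i}.
\end{align}
\end{lemma}
\begin{proof}
We drop the index $j$ from $q,\omega,h,\epsilon,N$, and write $y=\log u_{t_j}$. By~(\ref{small}), we may use $Nq\le1/100$ and $\Lambda\epsilon\le q^9h$.

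\emph{Rectangles.} Trim $\xi$ with length $q^3h$ and margin $q^4h=h_{j+1}$. This gives the cells for the whole stage. Trim $y$ with length $qh$ and margin $q^2h$. Let $\Omega_{j+1}$ be what remains of $\Omega_j$. The loss is at most $4q$. Finitely many rectangles of the two grids meet $w_j(\Omega_{j+1})$. In each of them, select one point $(\bar\xi,\bar y)=w_j(\bar\pi)$ with $\bar\pi\in\Omega_{j+1}$, and put
\begin{align*}
R=R_{\bar\pi},\qquad \bar m=\beta e^{-\bar\xi},\qquad X=\xi-\bar\xi,\qquad Y=y-\bar y .
\end{align*}
Every pair of $\Omega_{j+1}$ in this rectangle has $|X|,|Y|\le qh$ and $r_{t_j}=R(\xi,y)$.

\emph{Forces for one rectangle.} Apply Lemma~\ref{ridge} with $B=C\epsilon$ to
\begin{align*}
\Psi(X,Y)=-\frac{m}{\eta}\,e^YR(\xi,y).
\end{align*}
At time $t_j+k$, where $0\le k<N$, we want the force to be
\begin{align}\label{force}
-V'(u)=\bar m^ke^{-Z}G_k(Z),\qquad Z=\log u-\bar y-k\bar\xi .
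\end{align}
Write $Z_k=\log u_{t_j+k}-\bar y-k\bar\xi$ and $r^{(k)}=r_{t_j+k}$. Under these forces, (\ref{tri}) reads $Z_0=Y$, $r^{(0)}=R(\xi,y)$ and
\begin{align}
r^{(k+1)}&=mr^{(k)}+\eta\bar m^ke^{-Z_k}G_k(Z_k),\label{recr}\\
Z_{k+1}&=Z_k+X+\log\big(1+r^{(k+1)}e^{-\bar y-k\bar\xi-\xi-Z_k}\big).\label{recz}
\end{align}
We study this recursion for complex $(X,Y)\in D(0,2qh)$. Suppose that $|Z_l|\le h/8$ for $l\le k$. Summing~(\ref{recr}) gives $|r^{(l+1)}|\le C^N\epsilon\le\Lambda\epsilon$ for $l\le k$. By~(a), the exponential in~(\ref{recz}) is at most $\Lambda$ in modulus. Hence, each logarithm so far is well defined and at most $\Lambda\epsilon$ in modulus, with one bound for all $k$. Their sum is at most $q^9h$, so $|Z_{k+1}|\le2(N+1)qh+q^9h\le h/8$. By induction, all $Z_k$ and $r^{(k)}$ are real-holomorphic on $D(0,2qh)$, and
\begin{align}\label{drift}
|Z_k-Y-kX|\le\Lambda\epsilon\le q^9h,\qquad 0\le k\le N .
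\end{align}

\emph{Cancellation.} Since $\bar m/m=e^X$, the recursion~(\ref{recr}) gives
\begin{align*}
r^{(N)}=m^N\Big(R+\frac\eta m\sum_{k=0}^{N-1}e^{kX}e^{-Z_k}G_k(Z_k)\Big).
\end{align*}
By Cauchy's estimate, $e^{-Z}G_k(Z)$ is $(C\epsilon/h)$-Lipschitz on $|Z|\le h/8$. So replacing each $Z_k$ by $Y+kX$ changes $r^{(N)}$ by at most $\Lambda\epsilon^2/h$. After this replacement, the expression in parentheses is
\begin{align*}
\frac\eta m\,e^{-Y}\Big(\sum_{k=0}^{N-1}G_k(Y+kX)-\Psi(X,Y)\Big).
\end{align*}
Lemma~\ref{ridge} with $\tau=2q$, together with~(\ref{scales}) and~(\ref{small}), now gives
\begin{align}\label{newton}
|r^{(N)}|\le\Lambda\epsilon\big(\epsilon/h+(4q)^N\big)\le2\Lambda\omega^{20}h\le\epsilon_{j+1}\qquad\text{on }D(0,2qh).
\end{align}

\emph{Potentials.} All rectangles over one cell $I$ must share one potential. Fix $\xi_I\in I$. For each interval $J$ of the $y$-grid, take a smooth cutoff $\chi_J$ supported in the interior of $J$, equal to one at distance at least $q^2h/4$ from the endpoints, with $\|\chi_J\|_{C^i}\le C_i(q^2h)^{-i}$. For $u>0$, define
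\begin{align*}
V_{t_j+k,I}(u)=-\sum_J\chi_J(\log u-k\xi_I)\;\bar m^ke^{\bar y+k\bar\xi}\int_0^{\log u-\bar y-k\bar\xi}G_k(Z)\,dZ ,
\end{align*}
and extend it by zero to $u\le0$. The sum runs over the selected rectangles over $I$, each with its own $\bar\xi,\bar y,\bar m,G_k$. Its terms have disjoint supports.

Consider a pair of $\Omega_{j+1}$ with $\xi\in I$ and $y\in J$. If it has followed~(\ref{recr}) and~(\ref{recz}) for $k$ steps, then
\begin{align*}
|\log u_{t_j+k}-k\xi_I-y|\le Nq^3h+q^9h\le q^2h/2 .
\end{align*}
So $\chi_J=1$ near the current point, and the next force is~(\ref{force}). By induction, the true iterates follow~(\ref{recr}) and~(\ref{recz}) throughout the stage. Condition~(a) for $j+1$ follows from~(\ref{drift}), because $q^9h\le2^{-j-2}$.

On the support of each term, the upper limit of the integral is at most $2qh$ in modulus, and $u\ge1/\Lambda$. As a function of $\log u$, the integral has $i$th derivative at most $C_i\epsilon h^{1-i}$ there, by Cauchy's estimate. The product rule and the chain rule give~(\ref{Vbound}).

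\emph{Condition (b).} Let $E(X,Y)=Z_N-Y-NX$, so that $|E|\le q^9h$ and
\begin{align}\label{newy}
\log u_{t_{j+1}}=\bar y+Y+N\xi+E(X,Y).
\end{align}
Fix $\pi\in\Omega_{j+1}$, and let $Y_\pi$ be its value of $Y$. For $(\xi',y')\in D(w_{j+1}(\pi),q^4h)$, consider the map
\begin{align*}
Y\mapsto y'-\bar y-N\xi'-E(\xi'-\bar\xi,Y)
\end{align*}
on the disc $|Y-Y_\pi|\le q^2h/2$. It sends this disc into itself, because
\begin{align}\label{margin}
(N+1)q^4h+2q^9h<q^2h/2 .
\end{align}
It is a contraction, because $|\partial_YE|\le2q^8$ there. Its fixed point $Y(\xi',y')$ is a uniform limit of real-holomorphic iterates, so it is real-holomorphic. Define the new function $R_\pi(\xi',y')=r^{(N)}(\xi'-\bar\xi,Y(\xi',y'))$. By~(\ref{newton}), $|R_\pi|\le\epsilon_{j+1}$.

Finally, let $\pi'\in\Omega_{j+1}$ have $w_{j+1}(\pi')=(\xi',y')$ in this polydisc. The values of $\xi$ for $\pi$ and $\pi'$ differ by less than $q^4h$. By~(\ref{newy}), applied to each pair in its own rectangle, and by~(\ref{margin}), their values of $y$ differ by less than $q^2h/2$. The margins force both pairs into the same rectangle. Hence, $Y_{\pi'}$ is the fixed point above, and $r_{t_{j+1}}(\pi')=R_\pi(\xi',y')$.
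\end{proof}

\begin{lemma}\label{schedule}
For each $\delta>0$, there are constants $v_0\in(0,1)$, $M\ge1$, $c_\vartheta>0$ for $\vartheta\in(0,1)$, and $B_{i,a}<\infty$ for $i\ge0$ and $a>1$, with the following property. For every law $\QB$ on $[\eta_1,\eta_2]\times[-v_0,v_0]$, there is a schedule such that:
\begin{itemize}
\item[(i)] distinct cells of $\IM_t$ are at least $c_\vartheta\vartheta^t$ apart in $\eta$, for every $\vartheta$;
\item[(ii)] $|V''_{t,I}|\le L-2\lambda$, and $\|V_{t,I}\|_{C^i}\le B_{i,a}a^{-t}$ for every $i$ and $a$;
\item[(iii)] with $\QB$-probability at least $1-\delta$, the step size lies in a cell of every $\IM_t$, $|u_t|\le M$ for all $t$, and $u_t\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a small $q_0$ with $2q_0+4\sum_jq_j\le\delta$, and let $v_0=q_0^{19}$. Apply Lemma~\ref{start}, and then Lemma~\ref{stage} for every $j$. On $\bigcap_j\Omega_j$, condition~(a) gives $0<u_t\le e\,s^{t-t_0}$ for $t\ge t_0$. This proves~(iii). Since $\log(1/h_{j+1})$ grows like $(6/5)^j$ and $t_j$ grows like $(5/4)^j$, we get~(i). For $i=2$, the bound~(\ref{Vbound}) is $C_2\Lambda^3\omega_j^{10}q_j^{-4}$, which is at most $\lambda\le L-2\lambda$ for small $q_0$. For general $i$ and $t_j\le t<t_{j+1}$, it gives
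\begin{align*}
a^t\|V_{t,I}\|_{C^i}\le C_i\,a^{t_{j+1}}\Lambda^{i+1}q_j^{-22i}\omega_j^{10}.
\end{align*}
The right side does not depend on $\QB$. It tends to zero, because $(3/2)^j$ dominates both $(5/4)^j$ and $(6/5)^j$. This proves~(ii).
\end{proof}

The clock of Lemma~\ref{clock} turns this schedule into one fixed objective, which yields our main result. The proofs of both theorems are in the appendix.

\begin{theorem}\label{main}
Let $d\ge3$ and $\delta>0$, and let $\PB$ be any Borel law of $(\eta,\x_0)$. There is a double well $f$ satisfying Assumption~\ref{smooth}, with strict saddle point $\x_*$, on which Algorithm~\ref{alg} satisfies
\begin{align*}
\PB(\x_t\to\x_*)\ge\PB(\eta>\eta_c)-\delta .
\end{align*}
\end{theorem}

In particular, take $\eta$ uniform on an interval above $\eta_c$, and $\x_0$ Gaussian and independent of $\eta$. By Fubini's theorem, one smooth function has a set of step sizes of positive Lebesgue measure, each of which leads to the saddle point from a set of starting points of positive measure.

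\subsection{Step Sizes up to $\eta_c$}
This case is elementary, and we include it to show that Theorem~\ref{main} is tight. We bound the previous value of a sequence by a constant times its current value, by induction. Such inductions are used to control stale gradients in~\cite{liu15} and in~\cite[Lemma~1]{zhao}.

\begin{lemma}\label{slow}
Under Assumption~\ref{smooth}, let $\eta\le\eta_c$ and $J_t=\partial\x_t/\partial\x_0$. Then $\|J_{t-1}\w\|\le\beta^{-1/2}\|J_t\w\|$ for all $\w$ and $t\ge0$. In particular, $J_t$ is invertible.
\end{lemma}
\begin{proof}
We have $J_{-1}=J_0=I$ and $J_{t+1}=((1+\beta)I-\eta\nabla^2f(\x_t))J_t-\beta J_{t-1}$. The symmetric matrix in parentheses has eigenvalues at least $1+\beta-\eta L\ge2\sqrt\beta$. If the claim holds at time $t$, then $\|J_{t+1}\w\|\ge(2\sqrt\beta-\sqrt\beta)\|J_t\w\|$, which is the claim at time $t+1$.
\end{proof}

\begin{theorem}\label{upper}
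Under Assumptions~\ref{smooth} and~\ref{density}, Algorithm~\ref{alg} converges to a strict saddle point with probability at most $\PB(\eta>\eta_c)$. Hence, for $d\ge3$ and under Assumption~\ref{density},
\begin{align*}
\sup_f\ \PB(\x_t\text{ converges to a strict saddle point of }f)=\PB\big(\eta L>(1-\sqrt\beta)^2\big),
\end{align*}
whether $f$ ranges over all functions satisfying Assumption~\ref{smooth} or only over the double wells among them.
\end{theorem}

\textbf{Remark}: The parameters in Theorem~\ref{main} are chosen in the following order. We first fix $\eta_1,\eta_2,\lambda$, then the clock, and then $q_0$. In the appendix we fix a waiting time $T$, a scale $\zeta$ for the coordinate $u$, and a global scale $S$. The schedule is built last. There is no circularity, because the constants of Lemma~\ref{schedule} do not depend on $\QB$.

\section{Conclusion}
We have shown that the heavy-ball method started from rest lacks a basic guarantee of gradient descent, namely saddle avoidance for almost every step size. We have also found its exact worst-case failure probability. The objective that we construct is tailored to $\beta$ and to the sampling law, and we do not claim that it is analytic or that the trapped set is open. Dimensions one and two, a continuously distributed momentum parameter, and Nesterov's method are not covered by our proof.

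\appendix
\section{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\eta_c<\eta_1<\eta_2$ and $R_0>0$ so that the event
\begin{align*}
\mathcal E=\{\eta\in[\eta_1,\eta_2],\ \|\x_0\|\le R_0\}
\end{align*}
has probability at least $\PB(\eta>\eta_c)-\delta/2$. Take the clock of Lemma~\ref{clock} and the constants of Lemma~\ref{schedule} for $\delta/2$. Fix an integer $T\ge T_1$ with $K\theta^T<c_\theta$, and let $d_t=A^{-T-t-1}$. We first treat $d=3$. We work with the schedule for an arbitrary law $\QB$, and specify $\QB$ at the end.

\emph{Cutoffs.} Let $\mathcal Z_*$ be the set of positions of admissible runs at times less than $T$. For $I\in\IM_t$, let $\mathcal Z_{t,I}$ be the set of positions at time $T+t$ of admissible runs with $\eta\in I$. Lemma~\ref{clock} and Lemma~\ref{schedule}(i) give
\begin{align*}
\operatorname{dist}(\mathcal Z_*,\mathcal Z_{t,I})\ge d_0,\qquad \operatorname{dist}(\mathcal Z_{t,I},\mathcal Z_{t',I'})\ge d_t
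\end{align*}
whenever $t\le t'$ and $(t,I)\ne(t',I')$. Letting $t'\to\infty$ in Lemma~\ref{clock}, we also get $\operatorname{dist}(\mathcal Z_*,\0)\ge d_0$ and $\operatorname{dist}(\mathcal Z_{t,I},\0)\ge d_t$.

By mollifying an indicator function, we obtain a smooth $\chi_{t,I}:\RB^2\to[0,1]$ that equals one near $\mathcal Z_{t,I}$, is supported within distance $d_t/3$ of it, and has $\|\chi_{t,I}\|_{C^i}\le C_id_t^{-i}$. Define $\chi_*$ from $\mathcal Z_*$ and $d_0$ in the same way. All the supports are pairwise disjoint, and none contains $\0$.

\emph{The objective.} Let $W$ be an even $C^\infty$ function with $W(u)=-\lambda u^2/2$ on $[-M,M]$, such that $W''$ is nondecreasing on $[0,\infty)$ and equals $\lambda$ on $[M+1,\infty)$. Then $|W''|\le\lambda$. Since $W'$ is convex on $[0,\infty)$, the critical points of $W$ are $0$ and two nondegenerate global minimizers. With $\psi$ from Lemma~\ref{start} and $\zeta\in(0,1)$, define
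\begin{align*}
\Gamma(\z,v)&=\lambda\chi_*(\z)\psi(v)+\sum_{t\ge0}\sum_{I\in\IM_t}\chi_{t,I}(\z)V_{t,I}(v),\\
F(\z,u)&=g(\z)+\zeta^2W(u/\zeta)+\zeta^2\Gamma(\z,u/\zeta).
\end{align*}
Since the supports are disjoint, the inner sum at time $t$ has $C^i$ norm at most $C_id_t^{-i}B_{i,a}a^{-t}$. Taking $a=2A^i$ shows that the series converges in every $C^i$. Hence, $\Gamma$ is $C^\infty$, and $\|\Gamma\|_{C^2}$ has a bound that does not depend on $\QB$. Each term vanishes near $\{\z=\0\}$, so $\Gamma$ and all its derivatives vanish on that set.

We have $|\partial_u^2F|\le\lambda+(L-2\lambda)=L-\lambda$ and $\|\nabla^2g\|\le2\lambda\le L-\lambda$. Also $\nabla_\z^2F=\nabla^2g+O(\zeta^2)$ and $\partial_u\nabla_\z F=O(\zeta)$, with constants controlled by $\|\Gamma\|_{C^2}$. We fix $\zeta$, independently of $\QB$, so that $F$ is $L$-smooth and $F(\cdot,u)$ is strongly convex for each $u$. Since $\nabla_\z F(\0,u)=\0$, every critical point has $\z=\0$. On that set, $F$ agrees to second order with $g(\z)+\zeta^2W(u/\zeta)$. Finally, $F$ is coercive because $\Gamma$ is bounded. Hence, $F$ is a double well with its saddle point at the origin.

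\emph{The run.} Start~(\ref{hb}) on $F$ from $(\z_0,\zeta v)$, where $\|\z_0-(1,0)\|\le\sigma$ and $(\eta,v)$ belongs to the event in Lemma~\ref{schedule}(iii). Along the corresponding admissible run on $g$, one cutoff equals one near each iterate, and the others vanish there. So $\nabla_\z F=\nabla g$ at these points, for every $u$. By induction, the $\z$-coordinate follows that run and tends to $\0$. Before time $T$, the last coordinate stays at rest, because $W+\lambda\psi=0$ on $[-1,1]$. At time $T+t$, it equals $\zeta u_t$, where $u_t$ solves~(\ref{scalar}). Hence, the run converges to the origin.

\emph{Scaling.} Choose $S$ with $R_0/S\le\min\{\sigma,\zeta v_0\}$, and let
\begin{align*}
f(\x)=S^2F\big(\x/S+(1,0,0)\big).
\end{align*}
This is again an $L$-smooth double well. The map $\x\mapsto\x/S+(1,0,0)$ carries runs on $f$ to runs on $F$ with the same $\eta$ and $\beta$. Now let $\QB$ be the law of $(\eta,\,x_{0,3}/(S\zeta))$ given $\mathcal E$, where $x_{0,3}$ is the third coordinate of $\x_0$. If $\PB(\mathcal E)=0$, take any $\QB$. The probability of convergence to the saddle point is at least $(1-\delta/2)\PB(\mathcal E)\ge\PB(\eta>\eta_c)-\delta$.

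For $d>3$, add $\frac\nu2\sum_{i>3}x_i^2$ to $f$. The new coordinates tend to zero because $\eta_2\nu<(1-\sqrt\beta)^2$, and the other properties are unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
We use the center-stable manifold theorem~\cite[Theorem~III.7]{shub}, as in~\cite{lee16,oneill}. Let a $C^1$ diffeomorphism have a fixed point, and let $E_{cs}$ be the sum of the generalized eigenspaces of its derivative there for eigenvalues of modulus at most one. The theorem gives an open neighborhood $\mathcal B$ of the fixed point and an embedded $C^1$ disc $\mathcal W$, tangent to $E_{cs}$ at the fixed point, such that every point whose forward orbit stays in $\mathcal B$ lies in $\mathcal W$.

Fix $\eta\le\eta_c$. The map $\Phi(\x,\x')=(\x-\eta\nabla f(\x)+\beta(\x-\x'),\,\x)$ is a $C^1$ diffeomorphism, since $\beta\ne0$. Let $\x_*$ be a strict saddle point, and let $\e$ be a unit eigenvector of its Hessian with eigenvalue $-\lambda<0$. Let $s<\beta$ and $m>1$ be the roots of $X^2-(1+\beta+\eta\lambda)X+\beta$. The functional $\ell(\w,\w')=\e^T(\w-s\w')$ satisfies $\ell\circ D\Phi(\x_*,\x_*)=m\ell$, so it vanishes on $E_{cs}$. After shrinking $\mathcal B$, every vector of norm at most $\sqrt{1+1/\beta}$ that is tangent to $\mathcal W$ at a point of $\mathcal B$ has $|\ell|<1-\sqrt\beta$.

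Let $\Phi_t(\x_0)=(\x_t,\x_{t-1})$. By Lemma~\ref{slow}, the range of $D\Phi_t(\x_0)$ contains the vector $(\e,J_{t-1}J_t^{-1}\e)$. Its norm is at most $\sqrt{1+1/\beta}$, and
\begin{align*}
\ell(\e,J_{t-1}J_t^{-1}\e)\ge1-s/\sqrt\beta>1-\sqrt\beta .
\end{align*}
So this vector is not tangent to $\mathcal W$ when $\Phi_t(\x_0)\in\mathcal W\cap\mathcal B$. Near such a point, $\mathcal W$ lies in the zero set of a $C^1$ function with nonzero derivative along this vector. Hence, $\Phi_t^{-1}(\mathcal W\cap\mathcal B)$ lies locally in a $C^1$ hypersurface and has measure zero.

Countably many of the sets $\mathcal B$ cover all pairs $(\x_*,\x_*)$ with $\x_*$ a strict saddle point. A run that converges to a strict saddle point eventually stays in one of them, so its starting point lies in a countable union of null sets. Assumption~\ref{density} and integration over $\eta\le\eta_c$ give the upper bound. The equality then follows from Theorem~\ref{main}.
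\end{proof}

\end{document}
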